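# Limits to the Applicability of a Parametric Sixth-Order Method: Resonant Random Starts for a Discretized Elliptic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros, Shakhno and Shakhov studied the sixth-order method of Kansal et al., which has two parameters $p$ and $a$. They inferred robust global convergence from 10,000 random starts in $[-5,5]^{196}$ for a discretization of $\Delta w=w^3+w$. We determine how far this conclusion can hold for positive Dirichlet data as the number $N$ of unknowns grows. Away from certain resonant amplitudes $R$, one iteration sends all but an exponentially small fraction of $[-R,R]^N$ close to a single vector. For every $p\ge0$ there is a resonant amplitude, bounded in $N$, at which the second substep blows up or is undefined with probability tending to one. If also $a>9/16$ and an explicit multiplier $\mu(p,a)$ is finite and nonzero, the method then needs at least $c\log N$ iterations, and it does not converge if $|\mu|>1$. Newton's method converges from every point of the same cube at a mesh-independent rate. For $p\geq 0$, we find the exact limit, as the data tend to zero, of the amplitude up to which random starts give mesh-independent convergence. For $p=1/2$ and the data of the published experiment, the first resonance lies between $4.8$ and $5$ on all sufficiently fine meshes.

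**Keywords:** sixth-order method; random starting point; mesh independence; lower bound; homogenization

**MSC:** 65H10; 65N22; 47J25; 60H25

## 1. Introduction

Iterative methods for a nonlinear equation

$$F(x)=0 \tag{1}$$

are judged by their order and by the set of starting points from which they converge. Newton's method has order two [1], and Jarratt's method has order four [2]. Kansal et al. [3] extended the latter to the sixth-order family

$$\begin{aligned}
y_k&=x_k-\tfrac23F'(x_k)^{-1}F(x_k),\qquad T_k=F'(x_k)^{-1}F'(y_k),\\
z_k&=x_k-W(T_k)F'(x_k)^{-1}F(x_k),\\
x_{k+1}&=z_k-V(T_k)F'(x_k)^{-1}F(z_k),
\end{aligned}\tag{2}$$

where $W=B/A$. Expanding the coefficients listed in [4] in the variable $\omega=3(t-1)$ gives

$$\begin{aligned}
A(t)&=-4(\omega+2)\big(1-(p-1)\omega\big)-2p(p-1)^2\omega^3,\\
B(t)&=A(t)+\omega\big[1+(1-(p-1)\omega)^2\big],\\
V(t)&=1-\tfrac32(t-1)+a(t-1)^2 ,
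\end{aligned}$$

with real parameters $p$ and $a$.

Argyros, Shakhno and Shakhov [4] analyzed (2) in Banach spaces. They also tested it, with $p=1/2$, on the problem $\Delta w=w^3+w$ in the unit square with boundary values $g$.

We study this problem for any continuous $g>0$, and put $G=\max g$. Let $h=1/(n+1)$ and $N=n^2$. Let $\Lambda=I-\Delta_h$, where $\Delta_h$ is the five-point Laplacian with zero boundary values. The discrete operator is

$$F(x)=\Lambda x+x^3-b,\qquad x\in\mathbb R^N. \tag{3}$$

Here $b(s)$ is $h^{-2}$ times the sum of $g$ over the boundary neighbors of the node $s$. Products are pointwise, and a grid function also denotes multiplication by that function.

The operator $F$ is the gradient of a strictly convex coercive function, so it has a unique zero $x^*$. A step of (2) is defined exactly when $A(T_k)$ is invertible. We call the convergence *mesh-independent* if all iterates exist and

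$$\|x_k-x^*\|_\infty+\|z_k-x^*\|_\infty\le K2^{-k}\qquad(k\ge0) \tag{4}$$

with $K$ independent of $h$. A *random start of amplitude $R$* is a vector $x_0$ uniformly distributed in $[-R,R]^N$.

**Motivation**

In [4], all 10,000 random starts with $R=5$ and $N=196$ converged, and this was taken as evidence of global convergence. Three questions arise.

- (P₁) What does such a test measure when $N$ is large?
- (P₂) Up to what amplitude can (4) hold if a vanishing fraction of starting points is discarded?
- (P₃) Can (2) be much worse than Newton's method from a typical starting point?

**Novelty**

- (P′₁) Away from resonant amplitudes, almost all trials produce almost the same first iterate (Theorem 1).
- (P′₂) For $p\ge0$ and every $a$, the admissible amplitude has an explicit upper bound. This bound is attained in the limit $G\to0$ (Theorem 2 and Corollary 2).
- (P′₃) Let $p\ge0$ and $a>9/16$, and let the multiplier $\mu$ defined in (17) be finite and nonzero. Near the first resonant amplitude, with probability tending to one, the method needs $\Omega(\log N)$ iterations, and it fails if $|\mu|>1$ (Theorem 3). Newton's method needs a bounded number of iterations from every point of the cube (Proposition 1).

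Ball-convergence results for Jarratt-type methods, such as [4,5], and the mesh-independence principle for Newton's method [6,7] concern starting points near a solution. Dynamical studies of such families, such as [3,8], treat low-dimensional polynomial problems.

It is classical that a rapidly varying random potential may be replaced by its mean. See Figari, Orlandi and Papanicolaou [9], Bal [10], and, for lattice eigenvalues, Biskup, Fukushima and König [11]. Lemmas 4 and 5 below are versions of this idea. What appears to be new is its effect on (2): averaging turns a pole of $W$ into a resonance shared by almost all starting points, and the method cannot recover from it quickly.

Section 2 treats non-resonant amplitudes, and Section 3 proves the lower bounds. Section 4 contains two examples, and Section 5 concludes.

## 2. Analysis of Convergence away from Resonance

Write $\langle u\rangle=h^2\sum_su(s)$, $\langle u,w\rangle=\langle uw\rangle$ and $\|u\|_q=\langle|u|^q\rangle^{1/q}$. These norms increase with $q$. For a positive definite matrix $D$, put $\langle u,w\rangle_D=\langle Du,w\rangle$, with norm $\|\cdot\|_D$.

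Positive constants $c,C$ may depend on $p$, $a$, $g$ and an upper bound for $R$, but never on $h$. "Bounded" means bounded by such a constant. In Lemmas 3 and 4 and Theorem 1, the constants depend on $g$ only through an upper bound for $G$.

For one step $x\mapsto x_+$, let $\nu$ be the Newton iterate of $x$. Then

$$D=\Lambda+3x^2,\quad \nu=D^{-1}(2x^3+b),\quad y=\tfrac13(x+2\nu),\quad E=\Lambda+3y^2,\quad T=D^{-1}E,$$

$$z=x+W(T)(\nu-x),\qquad x_+=z-V(T)D^{-1}F(z).$$

The operator $T$ is self-adjoint and positive for $\langle\cdot,\cdot\rangle_D$. The function $U(t)=(W(t)-1)/(t-1)$ equals $S(t)/A(t)$ for a polynomial $S$, and

$$z=\nu+U(T)D^{-1}f,\qquad f=3(y^2-x^2)(\nu-x)=\tfrac43(2x^3-3x^2\nu+\nu^3). \tag{5}$$

### 2.1. Deterministic Estimates

The vectors $e_{ij}(s)=2\sin(i\pi s_1)\sin(j\pi s_2)$, $1\le i,j\le n$, form an orthonormal eigenbasis of $\Lambda$. The eigenvalues are

$$\lambda_{ij}=1+4h^{-2}\big(\sin^2\tfrac{i\pi h}2+\sin^2\tfrac{j\pi h}2\big)\ge 4(i^2+j^2).$$

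They tend to $1+\pi^2(i^2+j^2)$ from below as $h\to0$.

**Lemma 1.** *If $q\ge0$, then $(\Lambda+q)^{-1}$ has nonnegative entries and has norm at most one in $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Moreover,*

$$e^{-\sqrt{1+\|q\|_\infty}}\min g\le(\Lambda+q)^{-1}b\le G.$$

*For every $w$,*

$$\|w\|_\infty\le C\|w\|_2^{1/4}\|\Lambda w\|_2^{3/4}\le C\|\Lambda w\|_2,\qquad \|w\|_\Lambda\le3h^{-1}\|w\|_2. \tag{6}$$

**Proof.** The first assertions follow from $\Lambda\ge I$ and the discrete maximum principle. The comparison functions are $G$ and $e^{-\kappa s_1}\min g$, where $\kappa^2=1+\|q\|_\infty$.

If $w=\sum w_{ij}e_{ij}$, then

$$\|w\|_\infty\le2\Big(\sum\lambda_{ij}^{-3/2}\Big)^{1/2}\Big(\sum\lambda_{ij}^{3/2}w_{ij}^2\Big)^{1/2}.$$

The first sum is bounded. Hölder's inequality and $1\le\lambda_{ij}\le9h^{-2}$ now give (6). □

In particular, $\hat g=\Lambda^{-1}b$ and $x^*$ lie between $c$ and $G$. Since $F(z)=\Lambda(z-\hat g)+z^3$, we have

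$$\langle F(z),z-\hat g\rangle\ge\|z\|_4^4-G\|z\|_4^3. \tag{7}$$

We also use the identity

$$D(\nu-x^*)=(x-x^*)^2(2x+x^*). \tag{8}$$

The following benchmark is a variant of the monotone Newton theorem [1, Section 13.3].

**Proposition 1.** *For every $R$ there is $K$, independent of $h$, such that Newton's iterates satisfy $\|x_k-x^*\|_\infty\le K2^{-k}$ for every $x_0\in[-R,R]^N$.*

**Proof.** The matrix $D^{-1}3x^2$ has nonnegative entries and row sums at most one. Hence $\|\nu\|_\infty\le\frac23\|x\|_\infty+G$. Also, $x\ge-r$ implies $\nu\ge-\frac23r$ for any constant $r\ge0$.

Since $x^*\ge c$, after boundedly many steps we have $2x+x^*\ge0$. By (8), all later iterates satisfy $x\ge x^*$. For these iterates, $0\le(x-x^*)(2x+x^*)\le2x^2$, so (8) reduces the error by the factor $2/3$ at each step. Identity (8) also gives $\|\nu-x^*\|_\infty\le C\|x-x^*\|_\infty^2$. Thus the factor is at most $1/2$ after boundedly many further steps. □

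**Lemma 2.** *Let $D=\Lambda+q_1$ and $E=\Lambda+q_2$ with $0\le q_1,q_2\le C$, and let $T=D^{-1}E$. Let $\psi=P_1/P_2$, where $P_1,P_2$ are fixed polynomials, $P_2(1)\ne0$, and $|P_2|\ge c$ on the spectrum of $T$. Then*

$$D^{-1}\Lambda,\qquad \psi(T),\qquad \Lambda(\psi(T)-\psi(1)I),\qquad \Lambda\psi(T)D^{-1}$$

*are bounded in $\|\cdot\|_2$. The first two are also bounded in $\|\cdot\|_\infty$.*

**Proof.** We have $D^{-1}\Lambda=I-D^{-1}q_1$, $\Lambda D^{-1}=I-q_1D^{-1}$ and $T-I=D^{-1}(q_2-q_1)$. So $T$ and $\Lambda(T-I)$ are bounded, and $\|(T-I)w\|_D\le C\|w\|_2$.

Write $\psi(t)=\psi(1)+(t-1)\psi_1(t)$. Then $\psi_1$ has the same form as $\psi$, and the spectral theorem gives

$$\|\psi_1(T)(T-I)w\|_2\le\|\psi_1(T)(T-I)w\|_D\le C\|w\|_2 .$$

Thus $\psi(T)$, and likewise $\psi_1(T)$, is bounded in $\|\cdot\|_2$. So is $\Lambda(\psi(T)-\psi(1)I)=\Lambda(T-I)\psi_1(T)$. The remaining claims follow from this and (6). □

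In particular, for bounded potentials,

$$T\varphi=t\varphi,\quad |t-1|\ge c\quad\Longrightarrow\quad\|\Lambda\varphi\|_2\le C\|\varphi\|_2. \tag{9}$$

**Lemma 3.** *There is $r_0>0$, independent of $h$, with the following property. If $e=\|x-x^*\|_\infty\le r_0$, then the step is defined, and both $\|z-x^*\|_\infty$ and $\|x_+-x^*\|_\infty$ are at most $e/2$.*

**Proof.** We work in the maximum norm. By (8), $\nu-x^*=O(e^2)$. Hence $\nu-x$, $y-x$ and $T-I$ are $O(e)$. Since $A(1)=B(1)=-8$, the operator $A(T)$ is invertible for small $e$, and $W(T)-I=O(e)$. Therefore $z-x^*=O(e^2)$. Finally,

$$D^{-1}F(z)=D^{-1}\Lambda(z-x^*)+D^{-1}(z^3-x^{*3})=O(e^2).\qquad\square$$

**Remark 1.** We prove Lemma 3 directly because the constant $d_0$ of [4] equals $B(1)-1=-9$ for every $p$. Condition (H₃) of that paper therefore cannot hold as printed.

### 2.2. The Averaged Step

For a random start of amplitude $R$, define

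$$m=(\Lambda+R^2)^{-1}b,\quad \bar D=\Lambda+R^2,\quad \bar E=\Lambda+\tfrac19R^2+\tfrac43m^2,\quad \bar T=\bar D^{-1}\bar E.$$

For a fixed polynomial $Q$ and $q=Q(x,\nu)$, put $\bar q(s)=\mathbb E\,Q(x(s),m(s))$. The first three moments of $x(s)$ are $0$, $R^2/3$ and $0$. Hence the averages of $3x^2$ and $3y^2$ are the potentials of $\bar D$ and $\bar E$, and $\bar f=\frac43m(m^2-R^2)$.

We use Hoeffding's inequality in Hilbert space [12, Theorem 3.5]. If the $X_s$ are independent and centered, with $\|X_s\|\le\beta_s$, then

$$\mathbb P\Big(\Big\|\sum X_s\Big\|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2\sum\beta_s^2}\Big).$$

**Lemma 4.** *Let $w$ be deterministic with $\|w\|_\infty\le C$, and let $\varepsilon>0$. With probability at least $1-Ce^{-c\varepsilon^2N}$,*

$$\|\nu-m\|_2+\|\Lambda^{-1}((q-\bar q)w)\|_2+\|\Lambda^{-1}(q-\bar q)\Lambda^{-1}\|_{2\to2}\le\varepsilon .$$

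**Proof.** Define $\Gamma_s$ by $\langle\Gamma_s,u\rangle=(\Lambda^{-1}u)(s)$. By (6), $\|\Gamma_s\|_2\le C$. If $\eta$ has independent, centered, bounded entries, then

$$\Lambda^{-1}\eta=\sum_sh^2\eta(s)\Gamma_s,\qquad \Lambda^{-1}\eta\Lambda^{-1}=\sum_sh^2\eta(s)\langle\Gamma_s,\cdot\rangle\Gamma_s .$$

Apply Hoeffding's inequality, using the Hilbert–Schmidt norm for the second sum. Since $Nh^4\le1/N$, both sums have norm at most $\varepsilon$ with the stated probability.

The vector $D(\nu-m)=2x^3-(3x^2-R^2)m$ is such an $\eta$. Since $D^{-1}\Lambda$ is bounded, $\|\nu-m\|_2\le C\varepsilon$.

Next write $q-\bar q=\eta+r$, where $\eta=Q(x,m)-\bar q$. Both $\eta$ and $\eta w$ are covered by the first paragraph. Since $\|\nu\|_\infty\le C$, we have $\|r\|_2\le C\|\nu-m\|_2\le C\varepsilon$. By (6), $r$ contributes at most $C\varepsilon$ to each norm. Rescaling $\varepsilon$ completes the proof. □

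Suppose:

- (H) Every real zero of $A$ is at distance at least $\sigma>0$ from the spectrum of $\bar T$.

We can then define the deterministic vectors

$$\bar z=m+U(\bar T)\bar D^{-1}\bar f,\qquad \bar x_1=\bar z-V(\bar T)\bar D^{-1}F(\bar z).$$

**Theorem 1.** *Let $p,a\in\mathbb R$, and suppose that (H) holds. Then $\|\bar z\|_\infty+\|\bar x_1\|_\infty\le CG$. For $0<\varepsilon\le1$, with probability at least $1-Ce^{-c\varepsilon^2N}$, the first step is defined and*

$$\|z_0-\bar z\|_2+\|x_1-\bar x_1\|_2\le\varepsilon,\qquad \|z_0-\bar z\|_\infty+\|x_1-\bar x_1\|_\infty\le C\varepsilon^{1/4}.$$

*The constants may also depend on $\sigma$.*

**Proof.** The first bound follows from Lemmas 1 and 2. We may assume that $\varepsilon$ is small, and that $\sigma$ does not exceed the distance from $1$ to the zeros of $A$. We apply Lemma 4 to the finitely many pairs $(Q,w)$ that occur below. The symbol $O(\varepsilon)$ refers to $\|\cdot\|_2$.

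*Invertibility.* Suppose that $T\varphi=t\varphi$, where $\|\varphi\|_2=1$ and $t$ is within $\sigma/2$ of a real zero of $A$. By (9), $\|\Lambda\varphi\|_2\le C$. The vector

$$r=(\bar T-t)\varphi=\bar D^{-1}\big[(\bar E-E)-t(\bar D-D)\big]\varphi$$

then satisfies $\|r\|_2\le C\varepsilon$ and $\|\bar Dr\|_2\le C$. Hence $\|r\|_{\bar D}\le C\sqrt\varepsilon\,\|\varphi\|_{\bar D}$, so $t$ is within $C\sqrt\varepsilon$ of the spectrum of $\bar T$. This contradicts (H). Thus $|A|\ge c$ on the spectrum of $T$, and Lemma 2 applies to both $T$ and $\bar T$.

*Comparison.* For deterministic $w$ with $\|w\|_\infty\le C$,

$$(T-\bar T)w=D^{-1}\big[(E-\bar E)w-(D-\bar D)\bar Tw\big]=O(\varepsilon).$$

By telescoping, $(\psi(T)-\psi(\bar T))w=O(\varepsilon)$ for each fixed polynomial $\psi$. The identity

$$A(T)^{-1}-A(\bar T)^{-1}=A(T)^{-1}\big(A(\bar T)-A(T)\big)A(\bar T)^{-1}$$

extends this estimate to $\psi=U$. Also,

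$$D^{-1}f-\bar D^{-1}\bar f=D^{-1}\big[f-\bar f-(D-\bar D)\bar D^{-1}\bar f\big]=O(\varepsilon).$$

Now (5) gives $z_0-\bar z=O(\varepsilon)$. The vectors $z_0$, $\bar z$ and $u=\bar D^{-1}F(\bar z)$ are bounded in the maximum norm, so

$$D^{-1}F(z_0)-u=D^{-1}\big[\Lambda(z_0-\bar z)+z_0^3-\bar z^3-(D-\bar D)u\big]=O(\varepsilon).$$

It follows that $x_1-\bar x_1=O(\varepsilon)$.

*Maximum norm.* The vector $\Lambda(\nu-\hat g)=2x^3-3x^2\nu$ is bounded. By (5) and Lemma 2, the vectors $\Lambda(z_0-\hat g)$, $F(z_0)$ and $\Lambda(x_1-\hat g)$ are then bounded in $\|\cdot\|_2$. The same holds for their averaged counterparts. Apply (6) and rescale $\varepsilon$. □

As the data tend to zero, the limiting resonant amplitudes form the discrete set

$$\mathcal R=\Big\{\sqrt{\tfrac{1-t}{t-1/9}\big(1+\pi^2(i^2+j^2)\big)}\;:\;A(t)=0,\ \tfrac19<t<1,\ i,j\ge1\Big\}.$$

**Corollary 1.** *Let $J\subset[0,\infty)\setminus\mathcal R$ be compact. There are $G_0,h_0,K>0$ such that, whenever $G\le G_0$, $h\le h_0$ and $R\in J$, estimate (4) holds with probability at least $1-Ce^{-cN}$.*

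**Proof.** Consider the numbers $(\lambda+R^2/9)/(\lambda+R^2)$ with $R\in J$ and $\lambda=1+\pi^2(i^2+j^2)$. Together with $1$, they form a compact set containing no zero of $A$.

For small $h$, the corresponding numbers with $\lambda=\lambda_{ij}$ are uniformly close to this set, because each $\lambda_{ij}$ converges and $\lambda_{ij}\ge4(i^2+j^2)$. By the min–max principle, the term $\frac43m^2$ moves each eigenvalue by at most $\frac43G^2$. So (H) holds uniformly for small $G$ and $h$.

Choose $G_0$ and $\varepsilon$ so that Theorem 1 gives $\|x_1-x^*\|_\infty\le r_0$, and apply Lemma 3. □

## 3. Lower Bounds at Resonance

Suppose:

- (C₁) $p\ge0$.

Then $A(1/3)=16p(p-1)^2\ge0>A(1)$. Let $\tau$ be the largest zero of $A$ in $[1/3,1)$. The formula for $B$ shows that $B(\tau)\ne0$. The smallest element of $\mathcal R$ is

$$\rho_p=\sqrt{\frac{(1-\tau)(2\pi^2+1)}{\tau-1/9}}. \tag{10}$$

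Let $\bar t(R)=\min_{\varphi\neq0}\langle\bar E\varphi,\varphi\rangle/\langle\bar D\varphi,\varphi\rangle$ be the least eigenvalue of $\bar T$. Dropping $m^2$ gives a lower bound, and testing with $e_{11}$ gives an upper bound:

$$\frac{\lambda_{11}+R^2/9}{\lambda_{11}+R^2}\le\bar t(R)\le\frac{\lambda_{11}+R^2/9+\frac43\langle m^2e_{11}^2\rangle}{\lambda_{11}+R^2}. \tag{11}$$

The resolvent identity gives $\|m_R-m_{R'}\|_\infty\le G|R^2-R'^2|$. So $\bar t$ is Lipschitz on bounded intervals, uniformly in $h$.

By (11), the equation $\bar t(R)=\tau$ has a solution. We call its smallest solution $R_h$ the *first resonant amplitude*. Since $\tau-1/9\ge2/9$,

$$\frac{(1-\tau)\lambda_{11}}{\tau-1/9}\le R_h^2\le\rho_p^2+6G^2. \tag{12}$$

### 3.1. The First Iteration

Let $t_*=t_*(x_0)$ denote the least eigenvalue of $T$.

**Lemma 5.** *Suppose that $\bar t(R)\le(1+\tau)/2$ and $0<\varepsilon\le1$. Then $|t_*-\bar t(R)|\le\varepsilon$ with probability at least $1-Ce^{-c\varepsilon^2N}$.*

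**Proof.** We may take $\varepsilon$ small. Let $\bar T\varphi=\bar t\varphi$ with $\|\varphi\|_2=1$. By (9) and Lemma 4,

$$\langle(E-\bar tD)\varphi,\varphi\rangle=\big\langle\big[(E-\bar E)-\bar t(D-\bar D)\big]\varphi,\varphi\big\rangle\le C\varepsilon .$$

Hence $t_*\le\bar t+C\varepsilon\le1-c$. Now (9) also applies to an eigenvector for $t_*$, and exchanging the roles of $T$ and $\bar T$ gives $\bar t\le t_*+C\varepsilon$. Rescale $\varepsilon$. □

**Theorem 2.** *Suppose that (C₁) holds. There is $\delta_0>0$, independent of $h$, with the following property. Let $0<\delta\le\delta_0$ and $|R-R_h|\le\delta$. With probability at least $1-Ce^{-c\delta^2N}$, either the first step is undefined or*

$$\|z_0\|_2\ge c\,\delta^{-1}. \tag{13}$$

*If $a>9/16$, then in the latter case also*

$$\|x_1\|_2\ge c\,\delta^{-3}. \tag{14}$$

**Proof.** Write $x=x_0$ and $z=z_0$. By Lemma 5 we may assume that $|t_*-\tau|\le C\delta$.

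The quadratic form of

$$E-t_*D=(1-t_*)\Lambda+3(y^2-t_*x^2)$$

is nonnegative, and it does not increase when $\varphi$ is replaced by $|\varphi|$. So there is $\varphi\ge0$ with $T\varphi=t_*\varphi$ and $\|\varphi\|_2=1$. By (9) and (6), $\|\Lambda\varphi\|_2+\|\varphi\|_\infty\le C$. Hence $\langle\varphi\rangle\ge c$, and Lemma 1 gives $\langle m,\varphi\rangle\ge c$.

Substituting $(1-t_*)\Lambda\varphi=3(t_*x^2-y^2)\varphi$, we obtain

$$(1-t_*)\langle F(x),\varphi\rangle=\langle(1+2t_*)x^3-3xy^2,\varphi\rangle-(1-t_*)\langle b,\varphi\rangle .$$

The averages of $x^3$ and $3xy^2$ are $0$ and $\frac49R^2m$. For each of these two functions $q$, Lemma 4 gives

$$|\langle q-\bar q,\varphi\rangle|\le\|\Lambda^{-1}(q-\bar q)\|_2\|\Lambda\varphi\|_2\le C\delta.$$

We have $b\ge0$, and $R\ge c$ by (12). For small $\delta_0$ it follows that

$$(1-t_*)\langle F(x),\varphi\rangle\le-\tfrac49R^2\langle m,\varphi\rangle+C\delta\le-c. \tag{15}$$

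If the step is defined, self-adjointness gives

$$\langle z-x,D\varphi\rangle=-W(t_*)\langle F(x),\varphi\rangle.$$

Since $A(\tau)=0\ne B(\tau)$, we have $|W(t_*)|\ge c/\delta$. Together with (15) and $\|D\varphi\|_2\le C$, this proves (13).

Now let $a>9/16$, so that $V\ge c$ on $\mathbb R$. By Lemma 2,

$$\|D^{-1}F(z)\|_2=\|V(T)^{-1}(z-x_1)\|_2\le C\|z-x_1\|_2. \tag{16}$$

By (5), the vector $\zeta=z-\nu$ satisfies

$$A(1)\zeta=S(T)D^{-1}f-(A(T)-A(1)I)\zeta.$$

Lemma 2, applied to the polynomials $S$ and $A$, gives $\|\Lambda\zeta\|_2\le C(1+\|\zeta\|_2)$. Put $Z=\|z\|_4\ge c/\delta$. Since $\Lambda(\nu-\hat g)$ is bounded, we get $\|D(z-\hat g)\|_2\le CZ$. By (7) and (16),

$$Z^4-GZ^3\le\langle D^{-1}F(z),D(z-\hat g)\rangle\le CZ\,(Z+\|x_1\|_2).$$

For small $\delta_0$ this forces $\|x_1\|_2\ge cZ^3$, which proves (14). □

Call $\rho>0$ *admissible* if, for some $K$, the probability of (4) tends to one as $h\to0$, uniformly in $0<R\le\rho$. The *random-start radius* $\rho(g)$ is the supremum of the admissible numbers, or zero if there are none.

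**Corollary 2.** *For every $p\ge0$ and $a\in\mathbb R$,*

$$\rho(g)\le\limsup_{h\to0}R_h\le\sqrt{\rho_p^2+6G^2},\qquad\text{and}\qquad\lim_{G\to0}\rho(g)=\rho_p .$$

**Proof.** Take $R=R_h$ and $\delta=N^{-1/4}$ in Theorem 2. For each $K$, the probability of (4) then tends to zero. With (12), this gives the upper bound. For the lower bound, apply Corollary 1 with $J=[0,\rho]$ and $\rho<\rho_p$. □

### 3.2. The Later Iterations

A large first iterate does not by itself imply slow convergence, since a later step might cancel it. We now exclude this for every sufficiently large vector, with no assumption on its shape.

Put $t_0=49/81$. Suppose:

- (C₂) $a>9/16$, $A(t_0)\ne0$ and $\mu\ne0$, where

$$\beta=1-\tfrac13W(t_0),\qquad \mu=\beta-\tfrac13V(t_0)\beta^3. \tag{17}$$

For the scalar equation $x^3=0$, method (2) gives $z=\beta x$ and $x_+=\mu x$.

**Lemma 6.** *Suppose that (C₂) holds. If the step is defined at $x$ and $M=\|x\|_4\ge1/h$, then*

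$$\|x_+\|_4\ge\big(|\mu|-C(hM)^{-1/3}\big)M,$$

*where $C$ depends only on $p$, $a$ and $G$.*

**Proof.** We may assume that $\|x_+\|_4\le|\mu|M$. Put $\varepsilon=1/(hM)\le1$. By (6) and Hölder's inequality,

$$\|w\|_\Lambda\le3\varepsilon M\|w\|_4,\qquad\|w\|_D\le4M\|w\|_4. \tag{18}$$

*Step 1: approximate eigenvectors.* Let $\chi=\nu-\frac23x$, so that $y=\frac79x+\frac23\chi$. Since $D\chi=\Lambda(\hat g-\frac23x)$,

$$\|x\chi\|_2\le\|\chi\|_D\le\|\hat g-\tfrac23x\|_\Lambda\le C\varepsilon M^2. \tag{19}$$

Let $u$ be any vector with $|u|\le|x|$, and put $w=(I+T)^{-1}(T-t_0)u$. Then

$$(D+E)w=(E-t_0D)u=(1-t_0)\Lambda u+2\chi u\,(y+\tfrac79x).$$

Pairing with $w$ and using (18) and (19), we get

$$\|w\|_{D+E}^2\le\|u\|_\Lambda\|w\|_\Lambda+2\|x\chi\|_2\,\|(|x|+|y|)w\|_2\le C\varepsilon M^2\|w\|_{D+E}.$$

Hence $\|w\|_D\le C\varepsilon M^2$.

Let $\psi$ be a fixed rational function that is bounded on $[0,\infty)$. Then $(\psi(t)-\psi(t_0))(1+t)/(t-t_0)$ is bounded there too. The spectral theorem gives

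$$\|\psi(T)u-\psi(t_0)u\|_D\le C\varepsilon M^2\qquad\text{whenever }|u|\le|x|. \tag{20}$$

*Step 2: the size of $z$.* Put $Z=\|z\|_4$. The function $1/V$ is bounded, so (7) and (18) give

$$Z^4-GZ^3\le\langle V(T)^{-1}(z-x_+),z-\hat g\rangle_D\le CM^2(Z+M)^2 .$$

Thus $Z\le CM$.

*Step 3: comparison of $z$ with $\beta x$.* Put $\zeta=z-\beta x$, so that $\|\zeta\|_4\le CM$. We have

$$\zeta=W(T)\chi-\tfrac13\big(W(T)-W(t_0)\big)x.$$

Let $\alpha(t)=A(t)/(1+t)^3$. Both $\alpha$ and $\alpha W=B(t)/(1+t)^3$ are bounded on $[0,\infty)$. Apply (19), and apply (20) with $u=x$ and $\psi=\alpha\cdot(W-W(t_0))$. This gives $\|\alpha(T)\zeta\|_D\le C\varepsilon M^2$.

Now take $u=|x|\operatorname{sgn}\zeta$. By (18) and (20),

$$\alpha(t_0)\langle\zeta,u\rangle_D=\langle\alpha(T)\zeta,u\rangle_D-\langle\zeta,\alpha(T)u-\alpha(t_0)u\rangle_D=O(\varepsilon M^4).$$

Here $\alpha(t_0)\ne0$, and $\langle\zeta,u\rangle_D=3\langle|x|^3|\zeta|\rangle+O(\varepsilon^2M^4)$. Consequently,

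$$\langle|x|^3|\zeta|\rangle\le C\varepsilon M^4.$$

Hölder's inequality gives

$$\langle x^2\zeta^2\rangle\le\langle|x|^3|\zeta|\rangle^{2/3}\langle\zeta^4\rangle^{1/3},\qquad \langle|x||\zeta|^3\rangle\le\langle|x|^3|\zeta|\rangle^{1/3}\langle\zeta^4\rangle^{2/3}.$$

Expanding $z^3=(\beta x+\zeta)^3$ and using (18), we find

$$\langle F(z),x\rangle=\beta^3M^4+O(\varepsilon^{1/3}M^4). \tag{21}$$

*Step 4: the third substep.* Apply (20) with $\psi=1/V$ and $u=x$:

$$\langle F(z),x\rangle=\langle z-x_+,V(T)^{-1}x\rangle_D=\frac{3}{V(t_0)}\big(\beta M^4-\langle x^3x_+\rangle\big)+O(\varepsilon M^4).$$

Comparison with (21) yields $\langle x^3x_+\rangle=\mu M^4+O(\varepsilon^{1/3}M^4)$. Since $|\langle x^3x_+\rangle|\le M^3\|x_+\|_4$, the lemma follows. □

We can now prove the lower bound on the number of iterations.

**Theorem 3.** *Suppose that (C₁) and (C₂) hold. Fix $\gamma\in(1/6,1/2)$ and $\kappa\in(0,|\mu|)$, and let $|R-R_h|\le N^{-\gamma}$. For all large $N$, the following holds with probability at least $1-C\exp(-cN^{1-2\gamma})$.*

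*(i) If $\kappa<1$, then $\|x_k\|_\infty\ge\sqrt N$ for every existing iterate with*

$$1\le k\le\frac{(3\gamma-\frac12)\ln N}{\ln(1/\kappa)}-C_\kappa .$$

*(ii) If $\kappa>1$, then $\|x_k\|_\infty\ge c\,\kappa^{k-1}N^{3\gamma}$ for every existing iterate with $k\ge1$. Thus, when $|\mu|>1$, the method breaks down or diverges to infinity.*

**Proof.** By Lemma 6, there is $L\ge1$, independent of $h$, such that $\|x\|_4\ge L/h$ implies $\|x_+\|_4\ge\kappa\|x\|_4$. Theorem 2 with $\delta=N^{-\gamma}$ gives $\|x_1\|_4\ge cN^{3\gamma}$ if $x_1$ exists.

We have $\sqrt N\le1/h\le2\sqrt N$ and $3\gamma>1/2$. By induction, $\|x_k\|_4\ge c\,\kappa^{k-1}N^{3\gamma}$ for as long as the iterates exist and the right side is at least $2L\sqrt N$. Both assertions follow. □

**Remark 2.** The proofs use only the independence, boundedness and first three moments of the entries of $x_0$. They therefore also apply when the entries are $\pm R/\sqrt3$ with independent fair signs. So, for $p\ge0$, estimate (4) cannot hold with a fixed $K$ on the whole ball $\|x_0\|_\infty\le R_h/\sqrt3$. In the limit of small data, discarding an exponentially small fraction of starting points enlarges the attainable radius by a factor of at least $\sqrt3$.

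## 4. Examples

### 4.1. Example 1: The Published Test Problem

In [4, Example 4], $p=1/2$. The data are $g=2$ on the sides $s_1=1$ and $s_2=1$, and $g=2r^2-r+1$ on the other two sides, where $r$ is the coordinate along the side.

Here $A=-2\big[(\omega+2)^2+\omega^3/8\big]$. Its only real zero has $\omega\in(-1.409,-1.408)$. Hence $0.5303<\tau<0.5307$ and $\rho_{1/2}\approx4.82$.

**Proposition 2.** *For these data, $p=1/2$ and every $a$, we have $\rho(g)<5$. For all sufficiently small $h$:*

*(i) $4.8<R_h<5$.*

*(ii) If $x_0$ is uniform in $[-5,5]^N$, then with probability at least $1-Ce^{-cN}$ there is $\theta\in(0.96,1)$ such that method (2) is undefined at $\theta x_0$.*

**Proof.** We have $\lambda_{11}\to2\pi^2+1=20.739\ldots$. So (11) gives $\bar t(R)>0.532$ for $R\le4.8$ and small $h$.

For $R=5$, put $\phi(r)=e^{-5r}+1.8e^{-5(1-r)}$ and $\Phi(s)=\phi(s_1)+\phi(s_2)$. For small $h$, the five-point Laplacian of $\Phi$ is at most $26\Phi$. We check that $\Phi\ge g$ on the boundary.

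- On the sides where $g=2$, we have $\phi(1)\ge1.8$ and $\phi\ge2\sqrt{1.8}\,e^{-5/2}>0.2$.
- On the other two sides, $\phi(0)\ge1$, so it suffices to show that $\phi(r)\ge r(2r-1)$ for $r\ge1/2$. With $u=1-r$, this follows from $(1-u)(1-2u)e^{5u}\le(1-2u)e^{4u}\le e/2<1.8$.

The maximum principle gives $m\le\Phi$. Put

$$I_k=\int_0^12\sin^2(\pi r)e^{-kr}\,dr=\frac{4\pi^2(1-e^{-k})}{k(k^2+4\pi^2)}.$$

Then $I_5<0.1217$ and $I_{10}<0.0284$, so

$$\lim_{h\to0}\langle\Phi^2e_{11}^2\rangle=2\big(4.24\,I_{10}+3.6e^{-5}\big)+2(2.8\,I_5)^2<0.53 .$$

For small $h$, (11) now gives

$$\bar t(5)\le\frac{20.74+\frac{25}9+\frac43(0.53)}{45.74}<0.5297.$$

This proves (i). Since $\bar t$ is uniformly Lipschitz, it also shows that $\limsup R_h<5$. Corollary 2 then gives $\rho(g)<5$.

For (ii), note that $0.96x_0$ is a random start of amplitude $4.8$. By (11) and $m\le2$, Lemma 5 applies at both amplitudes. It gives $t_*(0.96x_0)>\tau>t_*(x_0)$ with the stated probability. By continuity, $t_*(\theta x_0)=\tau$ for some intermediate $\theta$, and $A(T)$ is singular there. □

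For $p=1/2$ we have $\beta=362/2243$ and $\mu\approx0.1592-0.00022a$. The value of $a$ used in the experiment is not reported in [4].

For any $a\in(9/16,10]$, Theorem 3 applies with $\kappa=0.156$ and $\gamma=0.49$. With probability tending to one, a random start of amplitude $R_h<5$ then needs more than $\frac12\ln N$ iterations to reach a fixed small tolerance, if it reaches it at all. By Proposition 1, Newton's method needs a bounded number.

### 4.2. Example 2: Divergence That the Test Does Not Detect

Take $p=2$ and $a>9/16$. Then $A=-4(\omega^3-\omega^2-\omega+2)$ has a single real zero, with $\omega\in(-1.21,-1.2)$. The two smallest elements of $\mathcal R$ are approximately $4.14$ and $6.45$, so $5\notin\mathcal R$.

Also $\beta=-4854/1139$ and $V(t_0)>43/27$, which gives $\mu>36$.

Fix positive data with $G$ sufficiently small. By (12), $4<R_h<5$ on fine meshes. By Theorem 3(ii), the method fails on a fraction of $[-R_h,R_h]^N$ that tends to one. Combining this with Corollary 1 for $J=\{5\}$, we obtain for large $N$

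$$\tfrac12(0.8)^N\le\mathbb P\big(\text{failure from a random start in }[-5,5]^N\big)\le Ce^{-cN}.$$

Thus $e^{\Theta(N)}$ trials in $[-5,5]^N$ are necessary and sufficient to observe a failure with probability $1/2$, although the method fails on almost all of a smaller concentric cube.

## 5. Conclusions

For problem (3) with positive data and $p\ge0$, mesh-independent convergence of method (2) cannot be extended to all amplitudes, even after a vanishing fraction of starting points is discarded. The obstruction occurs where an eigenvalue of the averaged operator $\bar T$ meets a pole of $W$. Formula (10) gives the exact random-start radius in the limit of small data. Under (C₂), the resonance costs at least a constant multiple of $\log N$ iterations, and it prevents convergence when $|\mu|>1$. Since trials at one non-resonant amplitude almost coincide after a single step, a stability test should also vary the amplitude.

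The lower bounds concern fine meshes and do not dispute the outcomes reported in [4] for $N=196$. We have not decided whether typical starts converge for the data of Example 1 at exactly $R=5$. It also remains open whether the iteration bound of Theorem 3 holds for $a\le9/16$.
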